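# Optimal Mechanism without Penalties in a Dynamic Stochastic Knapsack Environment with Affiliated Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers a fixed stock of a divisible item over a finite horizon to impatient buyers, each of whom privately knows a marginal value and a demanded quantity. The known structural solutions for several buyers forbid or penalize overstated demands and impose a regularity condition. We show that neither is needed when each buyer's value and demand are affiliated. Assume that buyers are independent, types are bounded, the stock is public, and each type distribution has a density with respect to the product of its marginals. Then a deterministic Bayesian incentive compatible mechanism with no penalty earns as much as any randomized mechanism, even one in which overstating demand is impossible. It serves buyers by a score that is non-decreasing in value and *non-increasing* in demand. Conversely, if a strictly positive density is not affiliated, then after a monotone relabeling of values and demands there is a market in which a penalty strictly raises revenue. We also solve a two-buyer example in closed form and show that no dominant-strategy mechanism is optimal there.

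## 1 Introduction

Providers of computing capacity and other limited resources must decide how much to sell now and how much to keep for later customers. The *Dynamic Stochastic Knapsack Problem* (DSKP) is the basic model of this decision. Each customer brings a value per unit and a demanded quantity, and a strategic customer can misreport both.

Jung, Song, Lee, and Yoon (2024) study revenue maximization in this model. They rank buyers by the virtual valuation conditional on demand, which they assume to be non-decreasing in both value and demand. Large requests then have priority, so buyers may gain by inflating their requests. To deter this, the seller observes whether an allocation exceeded the true demand and imposes a penalty.

Both requirements are restrictive. A customer can conceal an inflated request by running useless jobs on the spare capacity. Moreover, if large customers tend to have high values, the virtual valuation *decreases* in demand. Buyers then want to understate their demands, and the problem no longer separates into one-dimensional problems. This leaves two questions. What is the optimal mechanism when no penalty is available? For which distributions is a penalty worth anything?

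We answer the first question for affiliated types and show that affiliation is the dividing line for the second. Buyers are independent, types are bounded, and the stock is public. The contributions are the following.

- **An optimal mechanism without penalties.** Suppose each type distribution is affiliated and has a density with respect to the product of its marginals. We construct a deterministic, Bayesian incentive compatible, ex-post individually rational mechanism that is optimal among all randomized mechanisms, including those that can prevent overstatement (Theorem 3). No regularity condition is used.
- **Priority for small demands.** Under the same assumptions, the mechanism ranks buyers by a score that is non-decreasing in value and non-increasing in demand. A larger request weakly raises the price of every unit, which makes the penalty unnecessary.
- **A converse.** Among strictly positive densities, affiliation holds exactly when the penalty is worthless in all markets and under all monotone relabelings of values and demands (Theorem 4).

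The scores are obtained from the multipliers of finite concave programs by taking limits. We do not have a closed form for them in general, but Section 6 gives one for an example.

## 2 Related Works

### Dynamic Stochastic Knapsack Problem

Papastavrou, Rajagopalan, and Kleywegt (1996) and Kleywegt and Papastavrou (1998) derived threshold policies for non-strategic requests. Our mechanism also compares each request with the opportunity cost of the stock. The difficulty is to determine how a request should be scored.

### Optimal Mechanism

Iyengar and Kumar (2008) and Malakhov and Vohra (2009) extended Myerson (1981) to private capacities. They exclude overstatement and assume that the virtual valuation is monotone in both coordinates. Blackorby and Szalay (2007) treat affiliated types for a single agent whose second characteristic cannot be exaggerated. Devanur, Haghpanah, and Psomas (2020) allow all misreports for one buyer and unlimited supply. They show that deterministic prices are optimal when revenue is concave in price at every demand. For general distributions, even that problem has unbounded menu complexity (Devanur et al. 2020).

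Our proof uses two known ideas. First, for finite type spaces, optimal mechanisms maximize a virtual welfare defined by Lagrange multipliers (Cai, Daskalakis, and Weinberg 2012; Cai, Devanur, and Weinberg 2016). Second, one can keep all downward incentive constraints and drop the upward ones. This goes back to Moore (1984). Yang (2022) proves by a variational argument that downward constraints suffice for a broad class of one-dimensional screening problems; see also Yoon (2026) for auctions. Yang (2022) and Haghpanah and Hartline (2021) use positive dependence to simplify single-agent multidimensional problems. The new step here is an exchange argument showing that the scores can be taken non-increasing in demand when several buyers compete.

### Dynamic Mechanism

Vulcano, van Ryzin, and Maglaras (2002) and Gershkov and Moldovanu (2009) consider impatient buyers with one-dimensional types. Dizdar, Gershkov, and Moldovanu (2011) add private quantities, with one arrival per period and all-or-nothing utility. They give conditions under which the solution for observable quantities remains implementable. We use the piece-wise linear utility and simultaneous arrivals of Jung et al. (2024). In our setting the solution for observable quantities is generally not implementable.

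## 3 Framework

A seller has $\bar Q$ units of a divisible item, periods $t=1,\dots,T$, and a discount factor $\delta\in(0,1]$. In each period a random subset of $N$ potential new buyers arrives and stays for that period only. Buyer $(i,t)$ has a type $\theta=(v,q)\in\Theta=[0,\bar v]\times(0,\bar q]$ with distribution $F_i^t$. All arrival sets and types are independent. A buyer who receives $a$ units and pays $p$ has utility $v\min\{q,a\}-p$.

Past reports and outcomes are public, and hence so is the remaining stock $s$. For a given buyer, $\omega$ denotes the identities and types of the other current buyers, and $\mathbb E_\omega$ is conditional on the given buyer's arrival. We omit the indices $i,t$ when they are fixed. Sums over $i$ run over arriving buyers.

**Definition 1 (Direct Mechanism).** For each period and history, a direct mechanism measurably maps the current reports $(\hat v_i,\hat q_i)$ to a lottery over allocations $a_i$ and payments $p_i\ge0$ with
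$$0\le a_i\le \hat q_i,\qquad \sum_i a_i\le s. \tag{1}$$

Given the history, let $U(\hat\theta\mid\theta)$ be the expected utility of type $\theta$ from reporting $\hat\theta$ when the others are truthful. Write $U(\theta)=U(\theta\mid\theta)$, and let $A(\theta)$ be the expected allocation under truthful reporting.

**Definition 2 (Incentive Constraints).** A mechanism is *individually rational* if $U(\theta)\ge0$ for every history, buyer, and type. It is *Bayesian incentive compatible* if always $U(\theta)\ge U(\hat\theta\mid\theta)$. It is *one-sided incentive compatible* if this inequality holds whenever $\hat q\le q$.

Let $\mathrm{Rev}$ be the supremum of $\mathbb E[\sum_t\delta^{t-1}\sum_i p_i^t]$ over individually rational, Bayesian incentive compatible mechanisms. Let $\mathrm{Rev}^+\ge\mathrm{Rev}$ be the supremum when only one-sided incentive compatibility is required. A penalty that is triggered only by overstatement leaves the one-sided constraints in place. No such scheme, including that of Jung et al. (2024), can therefore earn more than $\mathrm{Rev}^+$.

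**Assumption 1 (Density).** Each $F_i^t$ has a density with respect to the product of its two marginals.

This covers every distribution with an ordinary density and every distribution with finitely many demand levels.

**Assumption 2 (Affiliation).** For each $F=F_i^t$, all value intervals $I<I'$, and all demand intervals $D<D'$,
$$F(I\times D)\,F(I'\times D')\ \ge\ F(I\times D')\,F(I'\times D).$$

Here $I<I'$ means that $I$ lies entirely below $I'$. For a density $f$, the assumption holds if $f(v,q)f(v',q')\ge f(v,q')f(v',q)$ whenever $v<v'$ and $q<q'$ (Milgrom and Weber 1982). Independence is a special case. For a positive density, this inequality makes $v-\frac{1-F(v\mid q)}{f(v\mid q)}$ non-increasing in $q$, the reverse of the usual regularity condition.

## 4 Optimal Mechanism

We first identify properties of an allocation rule that make penalties unnecessary. We then show that the one-sided problem has a solution with these properties. The result marked ♣ is proved in the Appendix.

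**Lemma 1.** *Fix a period and a stock. Suppose a deterministic feasible allocation rule satisfies, for every buyer and every $\omega$:*

- **(M)** *$a(v,q,\omega)$ is non-decreasing in $v$;*
- **(P)** *$a(v,q,\omega)\ge\min\{q,a(v,q',\omega)\}$ whenever $q<q'$;*
- **(U)** *$\int_0^vA(y,q)\,dy$ is non-decreasing in $q$.*

*Then, with the payment*
$$p(v,q,\omega)=v\,a(v,q,\omega)-\int_0^v a(y,q,\omega)\,dy, \tag{2}$$
*the rule is Bayesian incentive compatible and ex-post individually rational. Moreover, no report with $\hat q\ge q$ is profitable against any $\omega$.*

*Proof.* Let $\tau(b,q,\omega)=\inf\{v:a(v,q,\omega)>b\}$, with $\inf\varnothing=\infty$. By (M) and Fubini's theorem,
$$p(v,q,\omega)=\int_0^{a(v,q,\omega)}\tau(b,q,\omega)\,db,\qquad \int_0^va(y,q,\omega)\,dy=\int_0^q\big(v-\tau(b,q,\omega)\big)^+db.$$
The second quantity is the truthful ex-post utility, and it is non-negative. By the first identity, type $(v,q)$ reporting $(\hat v,\hat q)$ obtains at most
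$$\int_0^{\min\{q,\hat q\}}\big(v-\tau(b,\hat q,\omega)\big)^+db.$$
If $\hat q\ge q$, then (P) gives $\tau(b,\hat q,\omega)\ge\tau(b,q,\omega)$ for $b<q$, so this is at most the truthful utility. If $\hat q<q$, its expectation is $\int_0^vA(y,\hat q)\,dy$, and (U) applies. ∎

Call $W:[0,\bar Q]\to\mathbb R$ a *continuation value* if it is concave and non-decreasing with $0\le W(s)\le\bar vs$. Such a function is $\bar v$-Lipschitz. Define
$$(\mathcal BW)(s)=\sup\ \mathbb E\Big[\sum_ip_i+W\Big(s-\sum_ia_i\Big)\Big], \tag{3}$$
where the supremum is over individually rational, one-sided incentive compatible mechanisms for the current period. The Bellman equation is $V^t=\mathcal B(\delta V^{t+1})$, with $V^{T+1}=0$.

**Lemma 2.** *If $W$ is a continuation value, then deterministic mechanisms suffice in (3), and $\mathcal BW$ is a continuation value. Moreover, $\mathrm{Rev}^+\le V^1(\bar Q)$.*

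*Proof.* If $\hat q\le q$, then $a\le q$, so the one-sided constraints are linear in allocations and payments. Replacing a lottery by its mean preserves them and, by concavity of $W$, does not lower the objective. Averaging mechanisms for two stock levels shows likewise that $\mathcal BW$ is concave. A mechanism remains feasible at a larger stock, so $\mathcal BW$ is non-decreasing. Individual rationality gives $\mathcal BW(s)\le\bar vs$. The last claim follows by backward induction, since after each history the current rule is admissible in (3). ∎

Next we solve a finite version of (3). Suppose that types lie on a product grid with values $0=w_0<\dots<w_J$, and that each buyer has strictly positive, affiliated masses $f_i$ on the grid. Put $h_j=w_{j+1}-w_j$. Discard arrival sets of probability zero and buyers who never arrive. For $\varepsilon>0$, consider
$$\max_{a,u}\ \mathbb E\Big[\sum_i\Big(v_ia_i-u_i(\theta_i)-\frac\varepsilon2a_i^2\Big)+W\Big(s-\sum_ia_i\Big)\Big] \tag{4}$$
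subject to (1), $u_i\ge0$, and
$$u_i(\theta)\ge u_i(\theta')+(v-v')A_i(\theta')\qquad\text{for all }\theta'=(v',q')\le\theta=(v,q). \tag{5}$$
The order on types is coordinate-wise. Thus only downward deviations are constrained, and lowering an allocation never violates (5). An optimum exists, and its allocation is unique by strict concavity. Fix an optimum $(a,u)$.

**Lemma 3.** *There are scores $\sigma_i(v,q)\le v$ with the following properties.*

*(a) At every profile, $a$ maximizes $\sum_i\big(\sigma_i(\theta_i)a_i-\frac\varepsilon2a_i^2\big)+W(s-\sum_ia_i)$ subject to (1).*

*(b) If $\sigma(\theta')<v'$, then (5) is tight for some $\theta\ge\theta'$ with $v>v'$.*

*(c) $a(\theta,\omega)=\min\{q,X(\sigma(\theta),\omega)\}$, where $X(\cdot,\omega)$ is non-decreasing and $X(0,\omega)=0$. In particular, $\sigma(\theta)\ge\sigma(\theta')$ implies $a(\theta,\omega)\ge\min\{q,a(\theta',\omega)\}$ for all $\omega$.*

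*(d) For fixed $\omega$, each other buyer's allocation is a non-increasing, 1-Lipschitz function of the given buyer's allocation.*

*Proof.* A concave program with an everywhere finite objective, affine constraints, and a finite optimum has Lagrange multipliers (Rockafellar 1970, Theorem 28.2). This applies because $W$ extends to a finite concave function on $\mathbb R$. Let $\lambda_i(\theta,\theta')\ge0$ be the multipliers of (5), and set
$$\sigma_i(\theta')=v'-\frac{\sum_{\theta\ge\theta'}\lambda_i(\theta,\theta')(v-v')}{\mathbb P(i\text{ arrives})\,f_i(\theta')}.$$
The Lagrangian separates across profiles, which gives (a). Complementary slackness gives (b).

Fix $\omega$. Let $\Phi(b)$ be the maximum of the remaining terms in (a) when the given buyer receives $b\in[0,s]$. This function is concave and non-increasing. Let $X(z,\omega)$ be the unique maximizer of $zb-\frac\varepsilon2b^2+\Phi(b)$. Then (c) follows.

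For (d), the other buyers and the unsold stock share $s-b$. Suppose one share is larger at $b'$ than at $b<b'$. Then another share is smaller at $b'$. Transfer a small amount between these two shares, in opposite directions in the two solutions, so that the solutions move closer. At least one of the two shares has a strictly concave payoff, so the sum of the two objectives rises, a contradiction. Hence all shares are non-increasing in $b$. They are 1-Lipschitz because they sum to $s-b$. ∎

**Lemma 4.** *The optimum satisfies (M), and $u(w_j,q)=\sum_{l<j}h_lA(w_l,q)$.*

*Proof.* Given $A$, the optimal $u$ is the smallest non-negative solution of (5). Hence $u(0,q)=0$. Also, for $\theta=(w_j,q)$ with $j\ge1$, constraint (5) is tight for some $\theta'\le\theta$ with $v'<w_j$. Put $\theta^-=(w_{j-1},q)$, so that $\theta'\le\theta^-$. Applying (5) to $(\theta,\theta^-)$ and to $(\theta^-,\theta')$ gives
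$$h_{j-1}A(\theta^-)\le u(\theta)-u(\theta^-)\le h_{j-1}A(\theta'). \tag{6}$$

Suppose $A(\theta)<A(\theta')$. By Lemma 3(c), $\sigma(\theta)<\sigma(\theta')\le v'<w_j$. By Lemma 3(b), some $\theta''\ge\theta$ with $v''>w_j$ satisfies
$$u(\theta'')=u(\theta)+(v''-w_j)A(\theta)<u(\theta')+(v''-v')A(\theta'),$$
contradicting (5). So $A(\theta^-)\le A(\theta')\le A(\theta)$. By Lemma 3(c), the functions $a(\theta^-,\cdot)$ and $a(\theta,\cdot)$ are pointwise ordered, and (M) follows.

Now suppose the first inequality in (6) is strict. Then $A(\theta^-)<A(\theta')$, so $\sigma(\theta^-)<\sigma(\theta')\le w_{j-1}$. By Lemma 3(b), some $\theta''\ge\theta$ satisfies
$$u(\theta'')=u(\theta^-)+(v''-w_{j-1})A(\theta^-)<u(\theta)+(v''-w_j)A(\theta),$$
again contradicting (5). ∎

The next theorem is the central step. If a larger demand has priority over a smaller one, we partly average their outcomes. This preserves total value and, by affiliation, does not raise information rents. It may tempt buyers with higher values to understate their demand, so a second averaging at higher values repairs those constraints.

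**Theorem 1.** *For strictly positive affiliated masses on a finite grid, the optimum of (4) satisfies (P). The scores in Lemma 3(a) can be chosen in $[0,v]$, non-decreasing in $v$, and non-increasing in $q$.*

*Proof.* It suffices to prove (P) for one buyer and adjacent grid demands $q<q'$. Write $a_j(\omega),A_j,u_j$ for type $(w_j,q)$, and use primes for type $(w_j,q')$. Put
$$\rho_j=\frac{f(w_j,q')}{f(w_j,q)+f(w_j,q')},\qquad d_j=u_j'-u_j.$$
Affiliation makes $\rho_j$ non-decreasing. By (5), $d_j\ge0$, and by Lemma 4, $d_{j+1}-d_j=h_j(A_j'-A_j)$.

Suppose that $a_m(\omega^*)<\min\{q,a_m'(\omega^*)\}$ for some $m$ and $\omega^*$. We construct a better feasible solution.

**Step 1: Two intervals of values.** By (M), the set
$$I=\{j:\ a_j(\omega^*)\le a_m(\omega^*),\ \ a_j'(\omega^*)\ge a_m'(\omega^*)\}$$
is an interval $[j_1,j_2]$. For $j\in I$ we have $a_j(\omega^*)<\min\{q,a_j'(\omega^*)\}$. By Lemma 3(c), the larger demand then has the higher score. Thus $a_j'\ge a_j$ at every $\omega$, and $A_j'>A_j$. The definition of $I$ and (M) also give
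$$A'_{j_1-1}<A'_{j_1},\qquad A_{j_2}<A_{j_2+1}, \tag{7}$$
whenever these indices exist.

If $d_j>0$ for all $j>j_1$, put $I'=\varnothing$. Otherwise, let $j_4+1$ be the first index above $j_1$ at which $d$ vanishes. Then $j_4>j_2$ and $A_{j_4}>A'_{j_4}$. Let $j_3$ be the first index with $A_{j_3}=A_{j_4}$, and put $I'=[j_3,j_4]$. On $I'$ we have $A_j=A_{j_4}>A_j'$, so $I'$ lies above $I$. Moreover,
$$A_{j_3-1}<A_{j_3},\qquad\text{and}\qquad A'_{j_4}<A'_{j_4+1}\ \text{ if }j_4+1<J. \tag{8}$$
The second inequality holds because $d_{j_4+2}\ge0=d_{j_4+1}$ gives $A'_{j_4+1}\ge A_{j_4+1}\ge A_{j_4}$.

**Step 2: New utilities.** If $I'\ne\varnothing$, let
$$\alpha=\sum_{l\in I}h_l\rho_l,\qquad \beta=\sum_{l\in I}h_l(1-\rho_l),\qquad H=\sum_{l\in I'}h_l.$$
Define
$$(e_j,e_j')=\begin{cases}(\rho_j,\ -(1-\rho_j))&j\in I,\\ (-\alpha/H,\ \beta/H)&j\in I',\\ (0,0)&\text{otherwise.}\end{cases}$$
For small $\eta>0$, put
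$$\tilde u_j=u_j+\eta\sum_{l<j}h_le_l,\qquad \tilde u_j'=u_j'+\eta\sum_{l<j}h_le_l'.$$
Leave all other utilities unchanged.

The slopes $A_j+\eta e_j$ and $A_j'+\eta e_j'$ are non-decreasing over $j<J$. Indeed, $e$ can fall only on leaving $I$ or entering $I'$, and $e'$ can fall only on entering $I$ or leaving $I'$. By (7) and (8), the original slopes rise strictly at those places.

Utilities change only where $d_j>0$. For small $\eta$ we therefore have
$$u_j\le\tilde u_j\le\tilde u_j'\le u_j'.$$
So the new utilities are non-negative, convex in value, and non-decreasing across all demands. Consequently (5) holds for any new allocation whose interim quantities at these two demands are at most $A_j+\eta e_j$ and $A_j'+\eta e_j'$, and are otherwise unchanged.

Expected utility does not rise. At value $w_j$, its change is a positive multiple of
$$\sum_{l<j}h_l\big[(1-\rho_j)e_l+\rho_je_l'\big]=c_j\sum_{l\in I,\ l<j}h_l(\rho_l-\rho_j)\le0,$$
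where $c_j=1-\sum_{l\in I',\,l<j}h_l/H\in[0,1]$, with $c_j=1$ if $I'$ is empty.

**Step 3: New allocations.** For $j\in I$, put $\omega_j=\omega^*$. For $j\in I'$, choose $\omega_j$ with $a_j(\omega_j)>a_j'(\omega_j)$. Let $x$ and $x'$ be the allocation vectors of *all* buyers at the profiles $(w_j,q,\omega_j)$ and $(w_j,q',\omega_j)$. Replace them by
$$x+t_j\rho_j(x'-x)\qquad\text{and}\qquad x'-t_j(1-\rho_j)(x'-x),$$
choosing $t_j>0$, proportional to $\eta$, so that $A_j$ changes by $\eta e_j$.

On $I$, the quantity $A_j'$ then changes by exactly $\eta e_j'$. On $I'$, it changes by
$$\eta\,\frac{\alpha(1-\rho_j)}{H\rho_j}\le\eta\,\frac\beta H=\eta e'_j,$$
because $\rho_l\le\rho_j$ for $l\in I$.

For small $\eta$, the new vectors are convex combinations of $x$ and $x'$. They satisfy (1), since the allocation to demand $q$ either falls or starts strictly below $q$. The two profiles have probabilities in the ratio $(1-\rho_j):\rho_j$, so their mean allocation vector is unchanged. Hence the other buyers' interim allocations and $\mathbb E\sum_iv_ia_i$ are unchanged. By concavity, the expectation of $W$ does not fall, and $\mathbb E\sum_ia_i^2$ falls strictly. The new solution is feasible and strictly better. This contradiction proves (P).

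**Step 4: Monotone scores.** For one buyer, replace $\sigma(v,q)$ by the maximum of $0$ and all $\sigma(v',q')$ with $v'\le v$ and $q'\ge q$. For such $(v',q')$, properties (M) and (P) give
$$\min\{q,X(\sigma(v',q'),\omega)\}=\min\{q,a(v',q',\omega)\}\le a(v,q,\omega).$$
Also $X(0,\omega)=0$. So this buyer's allocation in Lemma 3(a) is unchanged, and therefore so is everyone else's. Repeat for each buyer in turn. ∎

Refining the grid and letting $\varepsilon\to0$ gives an exact solution of the one-period problem.

**Theorem 2 (♣).** *Let Assumptions 1 and 2 hold, and let $W$ be a continuation value. There is a deterministic feasible allocation rule $a^*$, measurable in the stock and the reports, such that at every stock $s$:*

*(a) $a^*$ satisfies (M), (P), and (U), and with the payment (2) it attains $(\mathcal BW)(s)$;*

*(b) there are scores $\sigma_i(v,q)\in[0,v]$, non-decreasing in $v$ and non-increasing in $q$, such that $a^*$ almost surely maximizes $\sum_i\sigma_i(\theta_i)a_i+W(s-\sum_ia_i)$ subject to (1).*

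We can now state the main result.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\mathrm{Rev}=\mathrm{Rev}^+=V^1(\bar Q),$$
*and this revenue is concave in $\bar Q$. It is attained by a deterministic mechanism that uses no penalty and depends only on the period, the stock, and the current reports. The mechanism has the following properties.*

*(a) It is Bayesian incentive compatible and ex-post individually rational, with payments (2). No report with $\hat q\ge q$ is profitable even when the other reports are known.*

*(b) In period $t$ with stock $s$, its allocation almost surely maximizes*
$$\sum_i\sigma_i^{t,s}(v_i,q_i)\,a_i+\delta V^{t+1}\Big(s-\sum_ia_i\Big)$$
*subject to (1), for scores that are non-decreasing in value and non-increasing in demand.*

*Proof.* In period $t$, use the rule of Theorem 2 with $W=\delta V^{t+1}$. This gives (b), and Lemma 1 gives (a). By backward induction, the revenue from period $t$ onward is $V^t(s)$. Thus $V^1(\bar Q)\le\mathrm{Rev}\le\mathrm{Rev}^+$, and Lemma 2 gives equality and concavity. ∎

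In words, the seller serves buyers in decreasing order of score until the score falls below the marginal value of keeping stock. Ties can have positive probability, and their resolution is part of the construction.

## 5 Value of the Penalty Scheme

Affiliation depends only on how values and demands are ordered. We now show that, for strictly positive densities, no weaker condition preserved by monotone relabeling makes the penalty worthless.

**Definition 3 (Relabeling).** A relabeling of $F$ is the distribution of $(\chi(v),\psi(q))$, where $(v,q)\sim F$ and $\chi\ge0$, $\psi>0$ are bounded non-decreasing functions.

**Theorem 4.** *Let $F$ have a strictly positive density with respect to the product of its marginals. The following are equivalent.*

*(a) $F$ is affiliated.*

*(b) $\mathrm{Rev}=\mathrm{Rev}^+$ in every market whose buyers are i.i.d. from a relabeling of $F$.*

*If (a) fails, there is such a market, with one period, finite support, and at most three buyers, in which a bounded fine for receiving more than one's true demand yields revenue above $\mathrm{Rev}$.*

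*Proof.* Relabeling preserves Assumptions 1 and 2, so Theorem 3 shows that (a) implies (b). Suppose that (a) fails.

**Step 1: The market.** Partition both axes into finitely many intervals of positive marginal mass so that the matrix of cell masses has a negative $2\times2$ minor. All entries are positive, so some minor of *adjacent* rows and columns is negative.

Relabel the two demand classes of this minor as $1$ and $1+\eta$, and call them the middle group. Relabel all smaller demands as $1/2$ (the small group) and all larger demands as $2$ (the large group). Ignore empty groups.

Relabel the value classes as $w_0<\dots<w_J=\bar v$, with gaps $h_j$. Let $f_g(j)$ be the mass of group $g$ at value $w_j$. Let $\rho_j$ be the share of demand $1+\eta$ within the middle group at that value. Then $\rho_\ell>\rho_{\ell+1}$ for some $\ell$. Define
$$\phi_g(j)=w_j-h_j\,\frac{\sum_{l>j}f_g(l)}{f_g(j)}\quad(j<J),\qquad \phi_g(J)=w_J.$$
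Choose rapidly decreasing gaps and a large $w_0$, so that each $\phi_g$ is positive and strictly increasing. These choices do not depend on $\eta$.

The stock is $2$. With probability $6/7$ one uniformly chosen buyer out of three arrives, and otherwise all three arrive. An arriving buyer is thus alone with probability $2/3$.

Consider the rule that treats both middle demands as $1$, serves buyers in decreasing order of $\phi$, and rations tied buyers in proportion to demand. Let $\Pi$ be its expected virtual surplus $\mathbb E\sum_i\phi_ia_i$.

**Step 2: Revenue without a penalty.** Take types $\theta,\theta'$ in the same group with values $w_{j+1},w_j$. Their demands differ by at most $\eta$, so Bayesian incentive compatibility implies
$$U(\theta)\ge U(\theta')+h_jA(\theta')-\bar v\eta.$$
Average over the demands of $\theta$ and $\theta'$ within the group, and sum these inequalities from the lowest value upward. Individual rationality and summation by parts then bound revenue by $\mathbb E\sum_i\phi_ia_i+O(\eta)$. Capping middle allocations at $1$ costs a further $O(\eta)$. Hence $\mathrm{Rev}\le\Pi+O(\eta)$.

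**Step 3: Revenue with a penalty.** Start from the rule of Step 1. Throughout, set payments so that $U(w_j,q)=\sum_{l<j}h_lA(w_l,q)$. The initial revenue is $\Pi$.

Interim allocations are at most $1/2$ in the small group, lie in $[2/3,1]$ in the middle group, and are at least $4/3$ in the large group. They are non-decreasing in value. In the middle group they increase strictly: against two middle rivals of value $w_j$, value $w_j$ receives $2/3$ and value $w_{j+1}$ receives $1$.

When three middle buyers tie at $w_\ell$, shift a little of the item from demand $1$ to demand $1+\eta$, symmetrically across buyers. For a small $\zeta>0$, scale the shift so that the two interim allocations change by
$$-\zeta\rho_\ell/h_\ell\qquad\text{and}\qquad\zeta(1-\rho_\ell)/h_\ell.$$
If $\ell+1<J$, make the opposite shift in ties at $w_{\ell+1}$, with changes $\zeta\rho_{\ell+1}/h_{\ell+1}$ and $-\zeta(1-\rho_{\ell+1})/h_{\ell+1}$.

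Now $U(w_j,1+\eta)-U(w_j,1)$ equals $\zeta$ at $j=\ell+1$ and zero elsewhere. For small $\zeta$, interim allocations remain monotone in value and ordered across groups. The rule is therefore one-sided incentive compatible.

Total value is unchanged, while the mean utility of the middle group falls by $\zeta(\rho_\ell-\rho_{\ell+1})$ at each value above $w_\ell$. Revenue is thus $\Pi+c$, where $c>0$ does not depend on $\eta$.

Finally, give a lone buyer of demand $1+\eta$ its full demand. For small $\eta$ this preserves the one-sided constraints and changes revenue by $O(\eta)$. Round all other reports down to the support, allocating nothing below it. A buyer who overstates into a higher demand class now receives more than its true demand with probability at least $2/3$. A fine of $3\bar v$ in that event deters overstatement. For small $\eta$, the resulting revenue exceeds $\mathrm{Rev}$. ∎

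## 6 A Closed-Form Example

Let $T=1$ and $\bar Q=2$, with two i.i.d. buyers. Demand is $1$ or $2$ with equal probability. On $[0,1]$, the conditional value densities are $f(v\mid1)=2(1-v)$ and $f(v\mid2)=1$. This distribution is affiliated.

The conditional virtual valuations are $(3v-1)/2$ and $2v-1$. Ranking by them is not incentive compatible: type $(v,2)$ with $1/3<v<1/2$ receives nothing and gains by requesting one unit.

**Upper bound.** Integrating $U(v,2)\ge U(v,1)$ against $2\,dv$ on $[0,1/2]$ gives
$$U(0,2)-U(0,1)+\int_0^1(1-2v)^+\big(A(v,2)-A(v,1)\big)\,dv\ge0.$$
Add half of this inequality to Myerson's formula for a buyer's expected payment. Revenue is then at most $\mathbb E\sum_i\sigma(\theta_i)a_i$, where
$$\sigma(v,1)=\left(\frac{3v-1}2-\frac{(1-2v)^+}{2(1-v)}\right)^+,\qquad\sigma(v,2)=(2v-1)^+,$$
with $\sigma(1,1)=1$. The first score is positive exactly above $r=1-1/\sqrt3$, and $\sigma(v,1)\ge\sigma(v,2)$.

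**Optimal rule.** Exclude values at most $r$, and let $\kappa=\mathbb P(v\le r)=1/3+r/2$. Serve buyers with positive scores in decreasing order of score, breaking ties by index. Give type $(v,2)$ with $r<v\le1/2$:

- nothing, if the rival has demand $2$ and value above $1/2$;
- $1+\sigma(v,1)/(4\kappa)$ units, if the rival is excluded;
- one unit otherwise.

This rule is feasible, maximizes the total score, and satisfies (M) and (P). On $(r,1/2]$, both demands have interim allocation $(3+\sigma(v,1))/4$. Above $1/2$, we have $A(v,2)\ge2\kappa>1\ge A(v,1)$. Hence (U) holds and the integrated constraint is tight. With payments (2), the rule attains the upper bound.

**Dominant strategies do not attain this revenue.** Equality in the bound requires $U(v,2)=U(v,1)$ on $[0,1/2]$. Under dominant strategies, the utility of $(v,2)$ is at least that of $(v,1)$ against every rival. The two utilities must then agree against almost every rival. So must their derivatives in $v$, which are the expected allocations. But equality also requires maximizing the total score almost surely. Against a rival $(v',2)$ with $0<2v'-1<\sigma(v,1)$, this gives one unit to $(v,1)$ and nothing to $(v,2)$, a contradiction.

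## 7 Conclusion

For affiliated types satisfying Assumption 1, the dynamic stochastic knapsack environment has a deterministic optimal mechanism that needs neither regularity nor monitoring of buyers. Giving priority to small requests removes the incentive to overstate demand at no loss of revenue. For strictly positive densities, affiliation is also necessary for the penalty to be worthless under all monotone relabelings. We have not determined the structure of the optimal penalty-free mechanism for non-affiliated types, or a convergence rate for the finite programs.

## Appendix

### Proof of Theorem 2

Let $\mu_i$ and $\nu_i$ be the value and demand marginals of $F_i$.

**Step 1: Finite approximations.** For $M=1,2,\dots$, choose nested finite value grids containing $0$ and nested finite demand grids containing $\bar q$. Require both unions to be dense, and the union of the value grids to contain every atom of every $\mu_i$. Let $\theta^M=(v^M,q^M)$ round the value down and the demand up.

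By Assumption 2, the mass matrix of $\theta_i^M$ has non-negative $2\times2$ minors. So does the matrix $(\gamma^{|j-l|})_{j,l}$ for $0<\gamma<1$. Multiply the mass matrix on both sides by matrices of this form, and normalize. By the Cauchy–Binet formula, the result is affiliated, and it is strictly positive. For small $\gamma$, it is within $1/M$ of the original in total variation.

Solve (4) with these masses and $\varepsilon=1/M$. Denote the solution by $(a^M,u^M)$, its value by $Z^M$, and its monotone scores by $\sigma^M$. Extend these functions to all types by rounding. All functions below are uniformly bounded, so passing between the true and perturbed masses changes expectations by $o(1)$.

**Step 2: $\liminf_MZ^M\ge(\mathcal BW)(s)$.** Take a deterministic mechanism admissible in (3), with allocation $a$, interim allocation $A$, and utility $U$. Then $(A,U)$ satisfies (5) on $\Theta$. Incentive compatibility in value makes $A(\cdot,q)$ non-decreasing and $U(\cdot,q)$ continuous.

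For a grid type $(w,q)$, let $\hat A(w,q)$ and $\hat u(w,q)$ be the $\nu$-averages of $A(w,\cdot)$ and $U(w,\cdot)$ over the demands that round to $q$. If this cell is $\nu$-null, use the values at $q$. The weights do not depend on $w$, so $(\hat A,\hat u)$ satisfies (5) on the grid.

For each $q$, we have $A(v^M,q)\to A(v,q)$ for $\mu$-almost every $v$. This is because $A(\cdot,q)$ has countably many discontinuities and each atom of $\mu$ eventually lies in the grid. Averaging over demand cells is an $L^1(\mu\times\nu)$ contraction, and by martingale convergence it tends to the identity on each integrable function. Hence $\hat A(\theta^M)\to A(\theta)$ in $L^1(\mu\times\nu)$, and likewise $\hat u(\theta^M)\to U(\theta)$. By boundedness and Assumption 1, both limits also hold in $L^1(F)$.

Let $\bar a$ be the conditional expectation of $a$ given the arrival set and the rounded types, taken to be zero on null cells. It satisfies (1) on the grid, because demands are rounded up. Let $\bar A$ be its interim allocation under the perturbed masses. By martingale convergence, $\bar a\to a$ and $\bar A\to A$ in $L^1$.

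At each grid type with $\bar A>\hat A$, multiply that buyer's allocation by $\hat A/\bar A$. The expected reduction is $\mathbb E(\bar A-\hat A)^+\to0$. Together with $\hat u$, the reduced allocation is feasible for (4), and its objective tends to that of the given mechanism. The claim follows from Lemma 2.

**Step 3: A convergent subsequence.** On buyer $i$'s value axis, take the average of $\mu_i$ and the uniform distribution. On the demand axis, take the average of $\nu_i$, the uniform distribution, and the point mass at $\bar q$. Let $\pi$ be the product of all these measures. By Assumption 1, the true distribution of profiles is absolutely continuous with respect to $\pi$.

Uniformly bounded functions that are monotone in each coordinate form a totally bounded subset of $L^1(\pi)$. To see this, cut each axis into finitely many intervals, each a single point or of mass at most $\eta$. Averaging over the intervals of one axis moves a monotone function by at most $\eta$ times its range in $L^1$. Averaging over all axes gives a function in a bounded finite-dimensional set.

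By (M), $a_i^M$ is non-decreasing in $v_i$. Property (P) implies
$$a(v,q',\omega)-a(v,q,\omega)\le q'-q\qquad(q<q'). \tag{9}$$
Indeed, either $a(v,q,\omega)=q$, or (P) gives $a(v,q',\omega)\le a(v,q,\omega)$. Together with Lemma 3(d), these facts show that
$$a_i^M-q_i^M+\sum_{k\ne i}q_k^M$$
is monotone in each coordinate. Hence, for all buyers and arrival sets together, the rules $a^M$ lie in a totally bounded subset of $L^1(\pi)$ that does not depend on $s$.

Choose a subsequence with summable $L^1$ increments. It converges $\pi$-almost everywhere. The choice can be made measurably in $s$, as follows. Each $a^M$ is continuous in $s$, by uniqueness and the maximum theorem. Fix finite covers of the totally bounded set by balls of radius $2^{-k}$. At stage $k$, keep the terms in the first ball that contains infinitely many remaining terms, and select the first of them with a larger index than the previous selection.

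Along this subsequence, define $a_i^*=\liminf_Ma_i^M$ at *every* profile. This rule is measurable in the stock and the reports. Taking lower limits preserves (1), (M), and (P), because $q^M\downarrow q$.

**Step 4: Property (U).** Put $U^*(v,q)=\int_0^vA^*(y,q)\,dy$. Call a demand $q$ *good* if $a^M(\cdot,q,\cdot)$ converges almost everywhere in the remaining coordinates. By Fubini's theorem, good demands are dense, include $\bar q$, and have full $\nu$-measure. For good $q$, Lemma 4 and dominated convergence give
$$u^M(v,q)=\int_0^{v^M}A^M(y,q)\,dy\ \longrightarrow\ U^*(v,q)\qquad\text{for all }v. \tag{10}$$
By (5), $u^M$ is non-decreasing in demand. So $U^*(v,\cdot)$ is non-decreasing over good demands.

For arbitrary $q<q'$, choose good $r\le q$ and $r'\ge q'$. Applying (9) to $a^*$ gives
$$U^*(v,q)-v(q-r)\ \le\ U^*(v,r)\ \le\ U^*(v,r')\ \le\ U^*(v,q')+v(r'-q').$$
Letting $r\to q$ and $r'\to q'$ proves (U).

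**Step 5: Optimality and scores.** By (10) and dominated convergence, along the subsequence,
$$Z^M\ \longrightarrow\ \mathbb E\Big[\sum_i\big(v_ia_i^*-U_i^*(\theta_i)\big)+W\Big(s-\sum_ia_i^*\Big)\Big].$$
This is the objective of $a^*$ with payments (2). By Step 2 it is at least $(\mathcal BW)(s)$. By Lemma 1 the mechanism is admissible in (3), so equality holds. This proves (a).

For fixed $s$, pass to a further subsequence along which the monotone scores $\sigma_i^M$ converge $\pi$-almost everywhere, and put $\sigma_i=\liminf_M\sigma_i^M$. These scores have the stated bounds and monotonicity. Any allocation feasible for demands $(q_i)$ is also feasible for $(q_i^M)$. Taking limits in Lemma 3(a), at each profile where the allocations and scores converge, proves (b). ∎
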